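# UROP Revisited: Short Proofs of Efficiency Bounds for Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center shares $k$ channels among $m$ energy harvesting nodes with unlimited, lossless batteries. It observes only whether the scheduled nodes transmit. We give short sample-path proofs of efficiency bounds for the policy UROP of Gul and Uysal-Biyikoglu. Their last-departure bound is proved in two lines, for every harvest sequence. Their bound $1-2m/((1-D)DNk)$, for horizon $N$ and density $0<D<1$, is false at a fixed horizon without a further hypothesis. Under their standing assumption that there are no "elephant" nodes, we prove it with the same constant in two forms. The first holds for every harvest sequence, with the loss averaged over departure times. The second holds at a fixed horizon, provided the cumulative harvest lags its average pace by at most $2m$ units. Without elephants, asymptotic optimality follows whenever $D$ stays bounded away from zero. With elephants, we prove it when the nodes have long-run harvest rates, each at most 1, with sum in $(0,k)$. It can fail when such rates do not exist.

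**Index Terms:** energy harvesting, polling systems, sample-path analysis, scheduling.

## I. Introduction

A sensor that lives on harvested energy can use a channel only if it has stored enough energy for a packet. When the receiver cannot see the batteries, it wastes some slots on empty nodes. The question is how much throughput this costs.

Gul and Uysal-Biyikoglu [1], [2] proposed the *Uniformizing Random Ordered Policy* (UROP) for this problem. Each node keeps its channel until it fails to transmit, and freed channels are handed out in a fixed cyclic order. The main result of [1] is a pair of bounds on the efficiency $\eta$ of UROP, given there as Theorems 4 and 5:

$$1-\frac{k(N-T_0)}{V^{opt}(N)}\le \eta\le 1, \tag{1}$$

$$1-\frac{2m}{(1-D)DNk}\le \mathrm E\{\eta\}\le 1\qquad(0<D<1). \tag{2}$$

Here $V^{opt}(N)=DNk$ is the optimal throughput, and $T_0$ is the earliest of the nodes' last departure times. Asymptotic optimality is deduced from (2). The analysis assumes that a fully efficient schedule exists. It also assumes that no node is an *elephant*, that is, still transmitting when its next turn comes, although (1) is asserted for elephants too.

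The proof of (1) in [1] uses five lemmas, a classification of the idle slots and a worst-case maximization of the loss. The passage to (2) treats departure times as ergodic and bounds $\mathrm E\{N-T_0\}$ by twice the mean length of a round. This step is not valid in general, because a fixed $N$ may fall in an unusually long round. UROP is studied further in [3], [4]. The full texts of [2]–[4] were not available to us, so our comparison of proofs is with [1].

The closest work outside energy harvesting concerns polling. If energy units are read as customers, UROP is a cyclic polling system with $k$ servers and exhaustive service. For one server, Altman, Foss, Riehl and Stidham [5] derive pathwise bounds from the fact that a cycle clears the work present at its start. Our Theorem 1 uses the same idea. For $k=1$, UROP is also the Round-Robin-Withholding algorithm of [6]. Anantharamu et al. [7, Th. 2] bound its backlog by $2m\rho/(1-\rho)+\beta$ for input of rate $\rho$ and burstiness $\beta$, through an analysis of successive phases. Our Theorem 2 has the same form. Stability of stochastic multi-server polling is treated in [8], [9], and our Theorem 5 is a pathwise statement of that kind.

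The simplification here comes from two steps. First, all nodes are compared with the optimum at the single time $T_0$. This gives (1) with no lemma and no assumption on the harvests. Second, we make this comparison not at the deadline, but at the time when UROP is furthest behind a straight line. The last rounds before that time are necessarily short, so no ergodicity and no recursion over rounds is needed. Choosing an extremal time is a classical queueing device [10], and measuring input against a line follows Cruz [11].

We do not prove (2) as literally stated, since it is false. Theorem 2 proves it at a fixed horizon under an explicit additional hypothesis. Theorem 3 proves it with no additional hypothesis for the average over departure times, which is the kind of average that the argument of [1] computes.

Section II sets up the model. Section III describes UROP and proves the finite-horizon bounds. Section IV treats the infinite horizon, Section V gives the counterexamples, and Section VI concludes.

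## II. System Model and Problem Formulation

There are $m$ data-backlogged nodes $s_1,\dots,s_m$ and $k\le m$ channels. In each time slot (TS) $t=1,2,\dots$, the fusion center schedules $k$ distinct nodes. A scheduled node sends one packet if it holds a unit of energy, and spends that unit. Batteries are unlimited and do not leak.

Let $E_i^{tot}(t)$ be the total energy that has become usable at $s_i$ by TS $t$. It is nondecreasing, with $E_i^{tot}(0)=0$. Any initial charge is counted in TS 1. Put
$$A_i(t)=\lfloor E_i^{tot}(t)\rfloor,\qquad A(t)=\sum_i A_i(t).$$
Let $V_i(t)\le A_i(t)$ be the number of packets that $s_i$ sends in the first $t$ TSs under UROP, and let $V(t)=\sum_iV_i(t)$. Let $V^{opt}(t)$ be the largest total that any schedule achieves in these TSs, even with advance knowledge of the harvests. No schedule sends more than $A(T)$ packets by TS $T$, or more than $k$ per TS afterwards. Hence
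$$V^{opt}(t)\le A(T)+k(t-T),\qquad 0\le T\le t. \tag{3}$$

The *loss*, and the *efficiency* and *density* for the horizon $N$, are
$$L(t)=V^{opt}(t)-V(t)\ge0,\qquad \eta=1-\frac{L(N)}{V^{opt}(N)},\qquad D=\frac{V^{opt}(N)}{Nk}.$$
We set $\eta=1$ if $V^{opt}(N)=0$. The harvests are *admissible* if $V^{opt}(N)=A(N)$, and in that case these definitions agree with [1]. For a fixed optimal schedule, the *partial density* $D^{(T)}$ is the number of packets it sends in $(T,N]$, divided by $k(N-T)$.

For $0\le\rho<1$, define the *lag*
$$\sigma(\rho)=\max_{0\le T\le N}\{V^{opt}(N)-\rho k(N-T)-A(T)\}. \tag{4}$$
In particular, $\sigma(D)=\max_T\{DkT-A(T)\}$ is the largest amount by which the cumulative harvest falls behind the pace $Dk$.

Unless an expectation is written, each statement concerns one arbitrary harvest sequence and one arbitrary ordering of the nodes.

## III. Efficiency of the Online Policy

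### A. Uniformizing Random Ordered Policy (UROP)

The nodes are placed on a circle in random order, and the policy of [1] runs as follows.

1. The first $k$ nodes receive the channels. A pointer rests on the $k$th node.
2. A scheduled node that transmits keeps its channel. One that cannot transmit *departs* in that TS and frees its channel.
3. At the end of the TS, for each freed channel, the pointer advances to the next node without a channel and gives it that channel.

At least as many nodes as channels are free, so step 3 takes at most one lap. Hence a node that the pointer *passes over* in a TS has transmitted in that TS, and in every TS since its selection.

*Definition 1 (Elephant node [1]):* A node is an *elephant* if the pointer passes over it.

A node that departs has used all its whole units of energy:
$$V_i(t)=A_i(t)\quad\text{if $s_i$ departs in TS $t$, or if $t=0$.} \tag{5}$$
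Let $\zeta_i(t)$ be the last TS up to $t$ in which $s_i$ departs, or $0$ if there is none. Put $T_0(t)=\min_i\zeta_i(t)$. The time $T_0$ in (1) is $T_0(N)$.

### B. Efficiency Bounds in the Finite-Horizon Case

The cyclic order enters the analysis only through the following count.

**Lemma 1 (Two Laps):** *If some node neither departs nor is passed over in the TSs of $(a,b]$, then these TSs contain fewer than $2m$ departures. Equivalently,*
$$V(b)-V(a)>k(b-a)-2m. \tag{6}$$
*If there are no elephants, this applies to $(T_0(t),t]$ for every $t$.*

***Proof of Lemma 1:*** Each departure advances the pointer at least one place, so $2m$ departures would bring it to the node twice. After the first visit the node holds a channel. It does not depart, so it is passed over at the second visit, a contradiction.

In each TS, each channel sees either a packet or a departure, which gives (6). Finally, a node with $\zeta_i(t)=T_0(t)$ does not depart in $(T_0(t),t]$. ∎

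**Theorem 1 (Last-Departure Bound):** *For all harvests and all $t$, with or without elephants,*
$$V(t)\ge A(T_0(t))\qquad\text{and}\qquad L(t)\le k\,(t-T_0(t)).$$
*In particular, (1) holds whenever $V^{opt}(N)>0$.*

***Proof of Theorem 1:*** By (5) and monotonicity,
$$V_i(t)\ge V_i(\zeta_i(t))=A_i(\zeta_i(t))\ge A_i(T_0(t)).$$
Sum over $i$ and apply (3) with $T=T_0(t)$. ∎

**Theorem 2 (Bound at a Fixed Horizon):** *Suppose there are no elephants up to TS $N$. Then, for every $0\le\rho<1$,*
$$L(N)\le\frac{2m\rho}{1-\rho}+\sigma(\rho). \tag{7}$$
*For random harvests and orderings, (2) holds if almost surely there are no elephants and the density equals a constant $D\in(0,1)$, and if $\mathrm E\{\sigma(D)\}\le2m$.*

***Proof of Theorem 2:*** Choose $t\in\{0,\dots,N\}$ to maximize $\rho kt-V(t)$, and put $T=T_0(t)$. By Lemma 1 and the choice of $t$,
$$k(t-T)-2m\le V(t)-V(T)\le\rho k(t-T),$$
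so $k(t-T)\le 2m/(1-\rho)$. By the choice of $t$ and Theorem 1,
$$V(N)\ge V(t)+\rho k(N-t)\ge A(T)+\rho k(N-T)-\frac{2m\rho}{1-\rho}. \tag{8}$$
With (4), this gives (7).

For the last claim take $\rho=D$. Then $\mathrm E\{L(N)\}\le 2mD/(1-D)+2m=2m/(1-D)$. Divide by $DNk$. ∎

**Remark 1 (Size of the lag):** The lag condition is the only hypothesis of Theorem 2 that the derivation of (2) in [1] does not make. It holds in both of the following cases.

- If $D^{(T)}\le D$ for all $T<N$, the optimal schedule sends at least $DkT$ packets by TS $T$. Hence $A(T)\ge DkT$ and $\sigma(D)=0$.
- If $E_i^{tot}(t)=\lambda_it$, with equal or unequal rates, then $A(T)>T\sum_i\lambda_i-m\ge DkT-m$. Hence $\sigma(D)<m$.

Also, if $A(N)-A(T)\le\rho k(N-T)+\beta$ for all $T$, then (8) gives $A(N)-V(N)\le 2m\rho/(1-\rho)+\beta$. For $k=1$, elephants cannot occur, and this is the backlog bound of [7].

The mean round length used in [1] is an average over the nodes' turns. If the loss is averaged in the same way, no condition on the lag is needed.

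**Theorem 3 (Bound Averaged over Departures):** *Suppose there are no elephants up to TS $N$, and $0<D<1$. Let $t_1\le\dots\le t_F$ be the TSs of all departures up to $N$, listed with multiplicity. Then*
$$\bar L:=\frac1F\sum_{n=1}^F L(t_n)\le\frac{2m}{1-D},\qquad\text{so}\qquad 1-\frac{2m}{(1-D)DNk}\le1-\frac{\bar L}{DNk}\le1.$$

***Proof of Theorem 3:*** Put $t_n=0$ for $n\le0$. Lemma 1 gives $T_0(t_n)\ge t_{n-2m}$. By Theorem 1 and telescoping,
$$\sum_{n=1}^F L(t_n)\le k\sum_{n=1}^F(t_n-t_{n-2m})\le 2mkN.$$
Divide by $F=kN-V(N)\ge(1-D)kN$. ∎

## IV. Extension to the Infinite-Horizon Case

Under the no-elephant assumption of [1], asymptotic optimality needs neither admissibility nor any regularity of the harvests.

**Theorem 4 (Asymptotic Optimality without Elephants):** *If there are no elephants up to TS $N$, then $L(N)\le\sqrt{8mkN}$. Hence, for $D>0$,*
$$\eta\ge1-\frac1D\sqrt{\frac{8m}{kN}}.$$
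*In particular, $\eta\to1$ as $N\to\infty$ if no elephants occur and $D$ stays bounded away from $0$.*

***Proof of Theorem 4:*** If $kN<2m$, use $L(N)\le kN$. Otherwise take $\rho=1-\sqrt{2m/(kN)}$ in (7), and note that $\sigma(\rho)\le(1-\rho)kN$ by (3). ∎

For $k\ge2$, random harvests can produce elephants, and the derivation of (2) in [1] does not cover them. The next theorem does. It again uses an extremal time, and none of the results above depends on it.

**Theorem 5 (Asymptotic Optimality with Elephants):** *Let $\lambda_1,\dots,\lambda_m\in[0,1]$ satisfy $\sum_i\lambda_i=\rho k$ with $0<\rho<1$. Put $\delta=\max_i\max_{0\le u\le N}|A_i(u)-\lambda_iu|$. Then, with or without elephants,*
$$L(N)\le A(N)-V(N)\le 2m(1+\delta)\,e^{\rho/(1-\rho)}. \tag{9}$$
*In particular, if $E_i^{tot}(t)/t\to\lambda_i$ for every $i$, then $\eta\to1$.*

***Proof of Theorem 5:*** For $0\le u\le N$, put
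$$q_i(u)=\lambda_iu+\delta-V_i(u)\ge A_i(u)-V_i(u)\ge0,\qquad Q(u)=\sum_iq_i(u).$$
Since $\lambda_i\le1$, $q_i$ does not increase in a TS in which $s_i$ transmits.

Choose $t\in\{0,\dots,N\}$ to maximize $Q(t)$, and put $a_i=\zeta_i(t)$. There is a $b_i\in[a_i,t]$ such that $s_i$ is unscheduled throughout $(a_i,b_i]$ and transmits throughout $(b_i,t]$. By (5), $q_i(a_i)\le2\delta$, so
$$q_i(t)\le2\delta+\lambda_i(b_i-a_i). \tag{10}$$

Relabel the nodes so that $b_1\ge\dots\ge b_m$. During $(a_i,b_i]$, node $s_i$ neither departs nor is passed over. Lemma 1 therefore gives
$$Q(b_i)-Q(a_i)\le2m-(1-\rho)k(b_i-a_i).$$
Every $s_j$ with $j\ge i$ transmits throughout $(b_i,t]$, and $q_j(b_i)\ge0$ for $j<i$. Hence
$$Q(t)-Q(b_i)\le\sum_{j<i}q_j(t).$$
Add these two inequalities and use $Q(t)\ge Q(a_i)$. With $P_i=2m+\sum_{j\le i}q_j(t)$, the result is $(1-\rho)k(b_i-a_i)\le P_{i-1}$. By (10),
$$P_i\le\Big(1+\frac{\lambda_i}{(1-\rho)k}\Big)P_{i-1}+2\delta,\qquad P_0=2m.$$
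Since $1+x\le e^x$, we get $P_m\le(2m+2m\delta)e^{\rho/(1-\rho)}$. Now (9) follows from $V^{opt}(N)\le A(N)$ and $A(N)-V(N)\le Q(N)\le Q(t)\le P_m$.

If the limits exist, then $\delta=o(N)$ and $A(N)\sim\rho kN$. Thus $\eta\ge V(N)/A(N)\to1$. ∎

**Remark 2:** Long-run rates exist almost surely for Poisson, finite-state Markov and integrable stationary harvests. The condition $\lambda_i\le1$ is necessary for admissibility over arbitrarily long horizons. If the hypotheses of the limit statement in Theorem 4 or 5 hold almost surely, then $\mathrm E\{\eta\}\to1$ by bounded convergence.

## V. Counterexamples

Both examples hold for every ordering of the nodes.

**Example 1 (The lag condition cannot be dropped):** Let $k=1$ and $m=2$, so there are no elephants. Suppose each node harvests $1/2$ in each of the last $n$ TSs. Let $b$ be the total energy that UROP leaves in the batteries at time $N$.

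In these TSs, the total stored energy is unchanged when a packet is sent and rises by 1 at a departure. So it never exceeds $b$, and there are at most $b$ departures. A run of $\ell$ consecutive packets comes from one node, so $\ell\le b+\ell/2$, that is, $\ell\le2b$. Therefore $n\le b+2b(b+1)<2(b+1)^2$, and
$$b>\sqrt{n/2}-1. \tag{11}$$

Take $N=2n$, and let the only other harvest be $1/2$ at $s_1$ in TS 1. Exactly one unit is completed in each of the last $n$ TSs, and it can be spent at once. Thus the harvests are admissible and $D=1/2$. By (11),
$$L(N)>b-2>\sqrt N/2-3.$$
But (2) asserts an expected loss of at most $8$, so it fails for all even $N\ge484$. This also shows that the order $\sqrt N$ in Theorem 4 is best possible.

Stationarity does not remove the problem. Let the two harvests be independent stationary Markov chains on $\{0,1/2\}$ that switch state with probability $1/n$ per TS, where $n\ge2$. A scheduler that sends whenever possible ends every TS with less than 2 units stored. So these harvests are admissible up to one packet, and $D\to1/2$ almost surely. For every $N\ge n$, both chains equal $1/2$ throughout the last $n$ TSs with probability $\frac14(1-1/n)^{2n-2}\ge1/(4e^2)$. On that event $L(N)>b-2$, and (11) applies. Hence
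$$\mathrm E\{L(N)\}\ge\frac{\sqrt{n/2}-3}{4e^2},$$
which is unbounded in $n$.

**Example 2 (Elephants can destroy asymptotic optimality):** Let $k=2$ and $m=3$. Divide time into consecutive blocks of length $5n$, for $n=1,2,4,\dots$. Each node receives $3n$ units in the first TS of the block and nothing else.

All this energy can be spent within the block, by wrap-around scheduling as in [12]. One channel serves $s_1$ for $3n$ TSs and then $s_2$ for $2n$ TSs. The other serves $s_2$ for $n$ TSs and then $s_3$ for $3n$ TSs. So whenever $N$ is the end of a block, the harvests are admissible, $D=0.9$ and $\sigma(D)=0$.

Under UROP, the two nodes scheduled in the first TS of the block keep their channels for at least $3n$ TSs. The third node sends at most $2n$ packets in the block, so $L(N)\ge n$. Since $V^{opt}(N)=9(2n-1)$, we have $\eta<17/18$ at the end of every block. Thus the no-elephant assumption cannot be dropped from Theorems 2 and 4, and admissibility alone does not imply asymptotic optimality.

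## VI. Conclusion

The efficiency bounds for UROP rest on two facts: a departing node has spent all its whole units of energy, and $2m$ departures take the pointer around twice. The first fact alone proves (1) for all harvests. In the absence of elephants, the two together give the constant of (2), both on average over departures and at any fixed horizon with lag at most $2m$. They also bound the loss by $\sqrt{8mkN}$ in that case. With elephants, UROP remains asymptotically optimal when the nodes have long-run rates of at most 1 with sum in $(0,k)$. We make no claim about the exact constant of (2) for the particular Poisson and Markov harvests simulated in [1].
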